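# The limits of variational regularization as a substitute for the truncated SVD

Claude

*Autonomous unpublished manuscript*

## Abstract

Hansen showed that regularization in standard form reproduces the truncated SVD solution with a relative error of about $\omega^{1/2}$, where $\omega=\sigma_{k+1}/\sigma_k$. This paper determines how much can be gained by changing the functional. The methods considered are deterministic, and they see $A$ only by minimizing $s$ adaptively chosen functionals of $x$ and $Ax$. These must be lower semicontinuous and satisfy a mild coercivity condition, but they need not be convex.

On explicit families of matrices that differ only in their singular vectors, such methods are exactly as accurate, in the worst case, as the best linear combination of $s$ solutions of shifted normal equations. When the dimension and $\|A\|$ are unrestricted, the optimal worst-case error for fixed $s$ is $(c_s+o(1))\,\omega^{s/2}$ as $\omega\to0$, with $c_s$ explicit. Since $c_1=1/2$, one minimization can improve Hansen's estimate asymptotically by a factor of two and no more. Bounds that hold for all $s$ and $\omega$ are also given. An example shows that the restriction to deterministic methods is necessary.

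**Key words:** truncated singular value decomposition, variational regularization, lower bounds, rational approximation, numerical rank.

## 1. Introduction

Consider the least squares problem

$$\min\|b-Ax\|,\qquad A\in\mathbb R^{m\times n},\quad m\ge n,\tag{1}$$

where $\|\cdot\|$ is the 2-norm and $A$ is ill-conditioned. Two classical remedies are the truncated singular value decomposition (TSVD), with solution $x_k=A_k^+b$, and Tikhonov regularization in standard form,

$$x_\lambda=\operatorname{argmin}\{\|b-Ax\|^2+\lambda^2\|x\|^2\}.\tag{2}$$

Hansen [10, Theorem 5.2] proved that, for the best $\lambda\in[\sigma_{k+1},\sigma_k]$, the largest value of $\|x_\lambda-x_k\|/(\|A_k^+\|\|b\|)$ lies between $\omega^{1/2}/(1+\omega^{1/2})$ and $\omega^{1/2}/(1+\omega^{3/2})$. He also pointed out that $\|x\|$ must often be replaced by $\|Lx\|$. This raises the question whether $\omega^{1/2}$ is peculiar to (2). Could another penalty, another measure of fit, or a sequence of minimizations do better?

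It is shown here that for deterministic methods that are not told the singular vectors, the standard form already decides the worst case. The reason is a second observation of Hansen's [10, Theorem 5.3], based on work of Eldén [5]: in a plot of solution norm against residual norm, the TSVD points lie above the curve traced by $x_\lambda$. A matrix version of this fact allows any $s$ vectors to be imitated by combinations of $s$ regularized solutions, together with components unrelated to $b$.

The closest algorithms are those of Frostig et al. [8] and Allen-Zhu and Li [1], who approximate $x_k$ by repeated solves of the form (2). The latter need $O((1-\omega)^{-1})$ solves up to logarithms. The evidence for optimality in [1] is a degree bound of Eremenko and Yuditskii [6], which concerns polynomials in one fixed resolvent. Lower bounds for methods using only matrix-vector products are given by Nemirovsky [12] and, allowing randomization, by Dereziński, Epperly and Meyer [4]. Celentano and Montanari [3] and Tan, Yang and Rush [15] obtain asymptotic statistical lower bounds for a single convex penalty and random matrices. None of these results covers the minimization of arbitrary functionals. The idea of rotating the part of a matrix that a method has not yet seen is taken from [12].

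Section 2 defines the methods, and Section 3 reduces them to standard form. Section 4 gives the sharp constants for a well-determined numerical rank. Section 5 gives bounds that remain valid as the gap closes. Section 6 shows that a random functional can defeat the lower bounds. The proofs from approximation theory are collected in the Appendix.

## 2. Variational methods and the TSVD

Let $A=\sum\sigma_iu_iv_i^T$ have full column rank, and put $\beta_i=u_i^Tb$. The problem is scaled so that

$$\sigma_k=1,\qquad \sigma_{k+1}=\omega\in(0,1),\qquad\|b\|=1.\tag{3}$$

Then $x_k=\sum g(\sigma_i)\beta_iv_i$, where $g(\sigma)=1/\sigma$ for $\sigma\ge1$ and $g(\sigma)=0$ for $\sigma\le\omega$.

A *functional of width $w$* is a lower semicontinuous map $J:\mathbb R^{n\times w}\times\mathbb R^{m\times w}\to\mathbb R\cup\{+\infty\}$. It is *admissible* if

$$\{(A,Z):A\in\mathcal C,\ J(Z,AZ)\le c\}\tag{4}$$

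is bounded, and hence compact, for every real $c$ and every compact set $\mathcal C$ of matrices of full column rank.

A *solve* returns a global minimizer $Z$ of $J(Z,AZ)$, together with $AZ$. Ties are broken lexicographically in the entries of $Z$. If $J(Z,AZ)=+\infty$ for all $Z$, the solve reports this.

A *variational method of order $s$* is a deterministic procedure that is given $m,n,\omega,b$ and performs solves with admissible functionals of total width at most $s$. Each functional, and the final output $\hat x$, may depend in any way on the given data and the earlier answers. The method has no other access to $A$. Define

$$E_s(\omega)=\inf_{\text{methods of order }s}\ \sup\|\hat x-x_k\|,\tag{5}$$

where the supremum is over all $m,n,k,A,b$ satisfying (3).

Admissible functionals of width one include $\|b-Ax\|^2+R(x)$ for every lower semicontinuous $R$ that is bounded below. Examples of $R$ are $\|Lx\|^2$, total variation, the number of nonzero entries, and the indicator of a closed set. Other coercive measures of fit are allowed, as is the minimization of $\|x\|$ under a bound on the residual. Products with $A$ and $A^T$ are also solves; for instance, $A^Ty$ minimizes $\frac12\|x\|^2-y^TAx$. A larger width allows several unknown vectors to be coupled.

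Penalties built from the SVD of $A$, as in [2], are outside the definition. So are functionals containing $A^TAx$, such as those behind the squared systems of Jin and Sidford [11].

The methods used for comparison are the familiar linear combinations of Tikhonov solutions, cf. [9]. Let $\mathcal R_s$ be the set of functions

$$r(\sigma)=\frac{\sigma\,p(\sigma^2)}{q(\sigma^2)},\qquad \deg p<s,\qquad q(t)=\prod_{i=1}^s(t+\mu_i),\quad\mu_i>0.\tag{6}$$

Start from $x^{(1)}=x_\lambda$ with $\lambda^2=\mu_1$, and let $x^{(i)}$ minimize $\|Ax\|^2+\mu_i\|x-x^{(i-1)}\|^2$. Then $\sum r(\sigma_i)\beta_iv_i$ is a fixed linear combination of $x^{(1)},\dots,x^{(s)}$. Hence

$$E_s(\omega)\le\inf_{r\in\mathcal R_s}\ \sup_{\sigma\in(0,\omega]\cup[1,\infty)}|r(\sigma)-g(\sigma)|.\tag{7}$$

## 3. Reduction to standard form

Let $A_0=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ and $b=(\beta_1,\dots,\beta_n)^T$ satisfy (3). The pair is called *padded* if

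$$\sigma_1=\dots=\sigma_s>\sigma_{s+1}\ge\dots\ge\sigma_{n-s}>\sigma_{n-s+1}=\dots=\sigma_n>0$$

and the first $s$ and last $s$ entries of $b$ vanish. The remaining indices are called *interior*. Define

$$\mathcal O=\{UA_0V^T:\ U,V\text{ orthogonal},\ Ub=b\}.$$

All members of $\mathcal O$ have the same singular values and the same coefficients $\beta_i$. For $\theta\in[0,1]^s$, put

$$q_\theta=\prod_{j=1}^s\ell_{\theta_j},\qquad \ell_{\theta_j}(t)=\theta_j(t-\sigma_n^2)+(1-\theta_j)(\sigma_1^2-t).$$

Each $q_\theta$ is positive at the interior values $\sigma_i^2$. Finally, write $H=A_0^2$ and $c=A_0b$.

**Lemma 3.1.** *For a padded pair and any $Z\in\mathbb R^{n\times s}$, there are $Z'\in\mathbb R^{n\times s}$ and $\theta\in[0,1]^s$ such that*

$$Z'^TZ'=Z^TZ,\qquad Z'^THZ'=Z^THZ,\qquad Z'^Tc=Z^Tc,\tag{8}$$

*and each column of $Z'$ has interior entries $\beta_i\sigma_ip(\sigma_i^2)/q_\theta(\sigma_i^2)$ for some polynomial $p$ of degree less than $s$.*

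*Proof.* The matrices $M_0=(H-\sigma_n^2I)/(\sigma_1^2-\sigma_n^2)$ and $M_1=I-M_0$ are positive semidefinite. Put $S_i=Z^TM_iZ$. For $K>0$, minimize

$$\sum_{i=0}^1\operatorname{tr}\exp\big(K(Y^TM_iY-S_i)\big)$$

over all $Y\in\mathbb R^{n\times s}$ that vanish outside the interior rows and satisfy $Y^Tc=Z^Tc$. The function is coercive because $M_0+M_1=I$. The interior part of $Z$ is feasible and gives a value of at most $2s$. A minimizer therefore satisfies

$$Y^TM_iY\preceq S_i+K^{-1}\log(2s)\,I,\qquad i=0,1.\tag{9}$$

The Lagrange condition is

$$M_0YP_0+M_1YP_1=c\,\eta^T,\qquad P_i=\exp\big(K(Y^TM_iY-S_i)\big)\succ0,$$

for some $\eta\in\mathbb R^s$. Choose an invertible $T$ with $T^TP_0T=\operatorname{diag}(\theta_j)$ and $T^TP_1T=\operatorname{diag}(1-\theta_j)$. The columns $y_j$ of $YT^{-T}$ then satisfy $\ell_{\theta_j}(H)y_j\in\operatorname{span}\{c\}$. Hence the columns of $q_\theta(H)Y$ lie in $\operatorname{span}\{c,Hc,\dots,H^{s-1}c\}$.

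By (9), $(Y,\theta)$ converges along a sequence $K\to\infty$. The limit retains this span property and the linear constraints, and it satisfies $Y^TM_iY\preceq S_i$. Form $Z'$ from this $Y$ by placing $(S_0-Y^TM_0Y)^{1/2}$ in the first $s$ rows and $(S_1-Y^TM_1Y)^{1/2}$ in the last $s$ rows. Then $Z'^TM_iZ'=S_i$ and $Z'^Tc=Z^Tc$, which gives (8). □

For $s=1$, the quantities in (8) determine the solution norm and the residual norm. The lemma replaces $Z$ by a regularized solution and stores the excess in the padding. This is the extension of [10, Theorem 5.3] needed for the main result.

**Theorem 3.2.** *For a padded pair,*

$$\inf_{\text{methods of order }s}\ \sup_{A\in\mathcal O}\|\hat x-x_k\|
=\min_{\theta\in[0,1]^s,\ \deg p<s}\Bigg(\sum_{i\text{ interior}}\beta_i^2\Big(g(\sigma_i)-\frac{\sigma_ip(\sigma_i^2)}{q_\theta(\sigma_i^2)}\Big)^2\Bigg)^{1/2}.\tag{10}$$

*Here the methods may depend on all the $\sigma_i$ and $\beta_i$.*

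*Proof.* Fix a method. The first step is to construct answers, collected in matrices $Z$ and $W$, such that

$$\mathcal C=\{A\in\mathcal O:AZ=W\}$$

is nonempty and *every* member of $\mathcal C$ produces these answers. Initially $\mathcal C=\mathcal O$.

Suppose that this holds before some solve. The next functional $J$ is then the same for all $A\in\mathcal C$. If it is infeasible for all of them, nothing changes. Otherwise minimize $J(X,AX)$ jointly over $A\in\mathcal C$ and $X$. By (4), the optimal pairs $(A,X)$ form a nonempty compact set. Choose one, $(A_*,X_*)$, with $X_*$ lexicographically first.

Let $A\in\mathcal C$ satisfy $AX_*=A_*X_*$. Then $X_*$ is a minimizer for $A$, and every minimizer for $A$ is jointly optimal. The solve therefore returns $X_*$. Appending $X_*$ to $Z$ and $A_*X_*$ to $W$ completes the induction.

At the end, add zero columns so that $Z$ and $W$ have $s$ columns. Take $UA_0V^T\in\mathcal C$, and apply Lemma 3.1 to $V^TZ$. The resulting $Z'$ has the same Gram matrix as $Z$, and $[A_0Z',b]$ has the same Gram matrix as $[W,b]$. Hence there are orthogonal $U'$ and $V'$ with

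$$V'Z'=Z,\qquad U'A_0Z'=W,\qquad U'b=b.$$

Thus $A'=U'A_0V'^T$ belongs to $\mathcal C$.

Let $Q$ be the reflection that fixes the range of $Z$ and negates its orthogonal complement. Then $A'Q\in\mathcal C$ as well, and $x_k(A'Q)=Qx_k(A')$. The output is the same for both matrices. For one of them, the error is therefore at least

$$\tfrac12\|(I-Q)x_k(A')\|=\operatorname{dist}\big(x_k(A'),\operatorname{range}Z\big)=\operatorname{dist}\big(g(A_0)b,\operatorname{range}Z'\big).$$

Keeping only the interior entries shows that this is at least the right-hand side of (10).

Conversely, let the $\theta_j\in(0,1)$ be distinct; such $\theta$ are dense. Then $p/q_\theta$ is a linear combination of the functions $1/\ell_{\theta_j}$. The vector $\ell_{\theta_j}(A^TA)^{-1}A^Tb$ minimizes $x^T\ell_{\theta_j}(A^TA)x-2b^TAx$, which is a function of $x$ and $Ax$. It is made admissible by a bound on $\|x\|$ that is inactive on $\mathcal O$. □

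**Corollary 3.3.** *For finitely many nodes $\sigma_i\in(0,\omega]\cup[1,\infty)$ and weights with $\sum\beta_i^2=1$,*

$$E_s(\omega)\ge\inf_{r\in\mathcal R_s}\Big(\sum_i\beta_i^2\big(r(\sigma_i)-g(\sigma_i)\big)^2\Big)^{1/2}.\tag{11}$$

*Proof.* Add the nodes $1$ and $\omega$ with weight zero if necessary. Pad the problem, and let the two padding values tend to $\infty$ and $0$.

Scale each linear factor to the form $\alpha+\alpha't$ with $\alpha^2+\alpha'^2=1$. The permitted factors are those that are nonnegative on $[\sigma_n^2,\sigma_1^2]$. They form compact sets that decrease to $\{\alpha,\alpha'\ge0\}$. The minimum over $p$ in (10) is continuous in the factors, because it is a distance to an invertible diagonal scaling of a fixed subspace. The factors with $\alpha,\alpha'>0$ are dense in the limit set, so (10) tends to the right-hand side of (11). □

Both (7) and (11) involve standard-form regularization only. It remains to find weights that are unfavorable for all choices of the parameters $\mu_i$ at once.

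## 4. Matrices with well-determined numerical rank

For a large gap, the two bounds agree asymptotically.

**Theorem 4.1.** *Fix $s\ge1$, and put $j=\lfloor s/2\rfloor+1$ and $a=\lceil s/2\rceil$. As $\omega\to0$,*

$$E_s(\omega)=(c_s+o(1))\,\omega^{s/2},\qquad c_s=2^{-s}\left[\binom sj^{a}\binom sa^{j}\right]^{1/(s+1)}.\tag{12}$$

*The lower bound holds already for square matrices of order $4s+1$. The upper bound is attained by $s$ Tikhonov solves with a single value of $\lambda$.*

*Proof.* See the Appendix.

The first constants are $c_1=1/2$, $c_2=4^{-2/3}$ and $c_3=3/8$. For $s=1$, an asymptotically optimal method is

$$\hat x=\big(1+\tfrac32\omega^{1/2}\big)x_\lambda,\qquad\lambda=\sqrt2\,(\sigma_k^3\sigma_{k+1})^{1/4}.\tag{13}$$

This is Hansen's choice of $\lambda$ multiplied by $\sqrt2$, followed by a slight rescaling of the solution.

The matching examples are $5\times5$ matrices with singular values $(\sigma_1,2,1,\omega,\sigma_5)$, where $\sigma_1$ is large and $\sigma_5$ is small. Their squared coefficients $\beta_i^2$ are $(0,\frac13,\frac16,\frac12,0)$. On these families, no admissible functional of width one improves the leading term of the error of (13), whatever is done with its minimizer afterwards.

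## 5. Matrices with ill-determined numerical rank

When $\omega$ is close to one, many solves are needed, and the estimates must be uniform in $s$.

**Theorem 5.1.** *For all $s\ge1$ and $0<\omega<1$,*

$$\frac{\omega^{(s+1)/2}}{75\sqrt{1+s(1-\omega)}}\ \le\ E_s(\omega)\ \le\ \frac{14\,\omega^{\lfloor s/2\rfloor}}{\sqrt{1+s(1-\omega)}}.\tag{14}$$

*The upper bound uses only Tikhonov solves with $\lambda=(\sigma_k\sigma_{k+1})^{1/2}$.*

*Proof.* See the Appendix.

In particular, $E_s(\omega)^{1/s}\to\omega^{1/2}$ as $s\to\infty$, for every $\omega$. Hansen's quantity $\omega^{1/2}$ is thus the optimal convergence factor per solve among all variational methods.

For $\omega\ge1/2$, the two sides of (14) agree up to an absolute constant. In this range, an error $\varepsilon\le10^{-3}$ requires order $s=\Theta((1-\omega)^{-1}\log(1/\varepsilon))$. The dependence on the gap obtained in [1] therefore cannot be improved, beyond logarithms, by deterministic use of other admissible functionals.

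## 6. Random functionals

Lower bounds for matrix-vector products often extend to randomized methods [4]. Those of this paper do not.

**Theorem 6.1.** *Given $m\ge n$ and $\varepsilon,\eta\in(0,1)$, there is a random admissible functional of width one with the following property. For each $A$ with entries in $[-1,1]$, with probability at least $1-\eta$, a single solve yields all entries of $A$ to within $\varepsilon$.*

The proof uses a form of the Venetian blind construction from the theory of Kakeya and Nikodym sets, cf. Falconer [7] and Sawyer [14].

**Lemma 6.2.** *Given $\epsilon,\eta,\rho\in(0,1)$, there are a 1-periodic function $\psi:\mathbb R\to[0,\rho]$ and a number $\kappa\in(0,\rho]$ such that $f_u(v)=v-u\psi(v)$ has the following properties.*

1. *For $u\le0$, $f_u$ maps $\mathbb R$ onto $\mathbb R$.*
2. *For $\epsilon\le u\le2$, the $13\kappa$-neighborhood of $f_u(\mathbb R)$ has measure at most $\eta$ modulo 1.*

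*Proof.* Put $\gamma=\eta/8$ and $L=\lceil1/(\epsilon\gamma)\rceil$. Let $\psi_j(v)=\gamma\sum_{i=1}^jN^{-i}\{N^iv\}$, where braces denote the fractional part. Take $\psi=\psi_L$, with the integer $N\ge2$ so large that $\psi\le\rho$.

For $u\le0$, the function $f_u$ runs from $-\infty$ to $+\infty$ and has only downward jumps. This proves the first property.

For $\epsilon\le u\le2$, let $j=\lceil1/(u\gamma)\rceil\le L$. Divide $[0,1)$ into $N^j$ equal intervals. On each of them, $v-u\psi_j(v)$ is affine with slope at most $2\gamma$ in modulus. Also $0\le u(\psi-\psi_j)\le4\gamma N^{-j-1}$. So $f_u$ maps each interval into one of length at most $4\gamma N^{-j}$. The measure in question is at most $4\gamma+26\kappa N^L$, and this is at most $\eta$ for small $\kappa$. □

*Proof of Theorem 6.1.* List the entries as $a_l=A_{i_lj_l}$, $l=1,\dots,mn$. Choose $\epsilon\le\varepsilon/(2mn)$ with $1/\epsilon$ an integer, and let $G=\epsilon\mathbb Z\cap[-1,1]$. Starting from $\rho_1=1/2$, obtain $\psi_l$ and $\kappa_l$ successively from the lemma with parameters $\epsilon,\eta_l,\rho_l$, where

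$$T_l=\kappa_l\mathbb Z\cap[0,\rho_l],\qquad\rho_{l+1}=\kappa_l/3,\qquad\eta_l=\frac{\eta}{mn\,|G|\,|T_1|\cdots|T_{l-1}|}.$$

Restrict $x$ to the finitely many vectors $\sum_lt_le_{j_l}$ with $t_l\in T_l$. Since $\sum_{l'>l}\rho_{l'}\le\kappa_l/2$, the sum of the entries of $x$ determines all the digits $t_l$.

Draw $\tau_l$ uniformly from $[0,1)$. Say that $(x,w)$ *passes test $l$ at level* $\alpha\in G$ if the point $(t_l,\ w_{i_l}-\alpha t_l+\tau_l)$ has distance at most $3\kappa_l$ from $\{(\psi_l(v),v):v\in\mathbb R\}$ in the maximum norm. Let $\alpha_l(x,w)$ be the least such level, or $+\infty$ if there is none. Put $J=\sum_l\alpha_l$, and $J=+\infty$ for all other $x$. This functional is admissible.

For $w=Ax$, the second coordinate in the test equals $y+ut_l+\vartheta$. Here $u=a_l-\alpha$ and $|\vartheta|\le\kappa_l/2$, while $y$ is $\tau_l$ plus a number determined by $A$ and $t_1,\dots,t_{l-1}$.

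If $u\le0$, solve $f_u(v)=y$ and take $t_l$ within $\kappa_l$ of $\psi_l(v)$. The test is then passed, whatever the later digits are. Choosing the digits in order gives

$$\min_xJ(x,Ax)\le\sum_la_l+mn\epsilon.$$

If $u\ge\epsilon$, passing the test forces $y$ to lie within $13\kappa_l$ of $f_u(\mathbb R)$. For a fixed level and fixed earlier digits, this has probability at most $\eta_l$. By a union bound, with probability at least $1-\eta$ one has $\alpha_l(x,Ax)>a_l-\epsilon$ for all $l$ and all $x$. At the minimizer, the two estimates give $|\alpha_l-a_l|\le2mn\epsilon\le\varepsilon$. □

Each family $\mathcal O$ is compact, and $x_k$ is continuous near it. After scaling, one random solve therefore gives $x_k$ to any accuracy with high probability, for each $A\in\mathcal O$. The functional has no practical value, but it shows that Theorem 3.2 needs determinism.

## 7. Conclusion

For deterministic methods that see $A$ only through admissible functionals, and with the dimension and $\|A\|$ unrestricted, repeated regularization in standard form is essentially the best substitute for the TSVD in the worst case. It has the optimal leading constant as $\omega\to0$, and it is optimal up to an absolute factor for $\omega\ge1/2$.

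These statements do not exclude gains from a penalty adapted to known singular vectors. Whether randomization helps for the narrower class $\|b-Ax\|^2+R(x)$ is left open.

## Appendix: Proofs of Theorems 4.1 and 5.1

Throughout, $t=\sigma^2$, and the denominator in (6) is written $q(t)=\sum q_it^i$.

### A.1. The upper bound in Theorem 4.1

Note that $a+j=s+1$ and $a(2j-1)=s(s+1)/2$. Put

$$\nu=\omega^{(2j-1)/(s+1)},\qquad X=4^{1-j}\omega^{2j-1}q_j/q_0,\qquad Y=4^{-a}q_{j-1}.$$

Then $\omega\le\nu\to0$ and $\nu^a=\omega^{s/2}$. Let $\bar\mu$ be the geometric mean of the $\mu_i$. The inequality of arithmetic and geometric means gives $q_j/q_0\ge\binom sj\bar\mu^{-j}$ and $q_{j-1}\ge\binom sa\bar\mu^a$. Therefore

$$(X^aY^j)^{1/(s+1)}\ge c_s\omega^{s/2},\tag{A1}$$

with equality when the $\mu_i$ coincide.

Take $q=(t+\mu)^s$, with $\mu$ chosen so that $X=Y$. Then $\mu$ is a constant multiple of $\nu$, and $X=Y=c_s\omega^{s/2}$. Let $\hat T_d$ be the monic Chebyshev polynomial of degree $d$, whose norm on $[-1,1]$ is $2^{1-d}$. Define $p$ by

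$$tp(t)=\sum_{i>j}q_it^i+q_j\sigma\omega^{2j-1}\hat T_{2j-1}(\sigma/\omega)+q_{j-1}\big[t^{j-1}-\sigma^{2s+1}\hat T_{2a+1}(1/\sigma)\big].$$

The bracket contains only the powers $t^j,\dots,t^s$. Hence $p$ is a polynomial of degree less than $s$.

For $\sigma\le\omega$, use $q\ge q_0$. The middle term contributes at most $X$ to $|r|$, and the others contribute $O(\mu+\omega^2/\mu)X$.

For $\sigma\ge1$, use $g-r=(q-tp)/(\sigma q)$ and $q\ge t^s$. The term containing $\hat T_{2a+1}$ contributes at most $Y$, and the others contribute $O(\mu+\omega^2/\mu)Y$. Now apply (7). □

### A.2. The lower bound in Theorem 4.1

**Nodes and weights.** For $d\ge1$, let $\xi_i=\cos(i\pi/(2d-1))$, $0\le i<d$, and put

$$\gamma_i=\Big(\xi_i\prod_{i'\ne i}(\xi_i^2-\xi_{i'}^2)\Big)^{-1}.$$

These numbers alternate in sign, and $\sum\gamma_iP(\xi_i)=1$ for every monic odd polynomial $P$ of degree $2d-1$. Taking $P=\hat T_{2d-1}$ gives $\sum|\gamma_i|=4^{d-1}$.

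The *special lower nodes* are the $\omega\xi_i$ for $d=j$. The *special upper nodes* are the $1/\xi_i$ for $d=a+1$. Add fixed multiples of $\omega$ in $(0,\omega)$ and fixed numbers above $1$, so that there are $s$ distinct lower nodes and $s+1$ distinct upper nodes. After padding, the matrices have order $4s+1$.

Fix $\eta\in(0,1)$. Give the special lower nodes the total weight $(1-\eta)a/(s+1)$ and the special upper nodes the total weight $(1-\eta)j/(s+1)$, in each case in proportion to $|\gamma_i|$. Spread the remaining weight $\eta$ evenly over all nodes. These weights are the $\beta_i^2$. For $s=1$ all nodes are special, and $\eta=0$ may be used.

Since $c_s<1$, it suffices to consider functions $r\in\mathcal R_s$ whose error in (11) is at most $\omega^{s/2}$. Then $e_i=r(\sigma_i)-g(\sigma_i)=O(\omega^{s/2})$ at every node. Below, $c$ and $C$ are positive constants independent of $\omega$ and $r$, and $\mu_1\ge\dots\ge\mu_s$.

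**An identity.** Select $l$ lower and $s+1-l$ upper nodes, where $0\le l\le s$. Put

$$\Pi(t)=\prod_{\rm lower}(t-t_i)\prod_{\rm upper}(1-t/t_i),\qquad w_i=\frac{q(t_i)}{\sigma_i\Pi'(t_i)}.$$

Since $\deg p<s$, one has $\sum w_ir(\sigma_i)=0$. The residue theorem for $q/(t\Pi)$ then gives

$$\sum w_ie_i=\Lambda_l:=[t^l]\ q(t)\prod_{\rm lower}(1-t_i/t)^{-1}\prod_{\rm upper}(1-t/t_i)^{-1},\tag{A2}$$

where $[t^l]$ denotes the Laurent coefficient in $\omega^2<|t|<1$. All factors have nonnegative coefficients, so

$$\Lambda_l\ge c\sum_{i\le l}q_i,\qquad\text{and for }l\ge1,\qquad\Lambda_l\ge c\sum_{i\ge l}q_i\omega^{2(i-l)}.\tag{A3}$$

Moreover, $|w_i|\le Cq(1)$ at upper nodes and $|w_i|\le Cq(\omega^2)\omega^{1-2l}$ at lower nodes. Thus

$$\Lambda_l\le C\omega^{s/2}\big(q(1)+q(\omega^2)\omega^{1-2l}\big).\tag{A4}$$

**All parameters are of order $\nu$.** Let $j'$ be the least $l\ge0$ with $q(\omega^2)\omega^{1-2l}\ge q(1)$. Clearly $j'\ge1$. For small $\omega$ also $j'\le s$, since otherwise (A3) and (A4) conflict at $l=s$. Put $a'=s+1-j'$. Expanding the product for $q$ shows that

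$$\sum_{i<j'}q_i\ge\prod_{i\le a'}\mu_i\prod_{i>a'}(1+\mu_i),\qquad\sum_{i\ge j'}q_i\omega^{2i}\ge\omega^{2j'}\prod_{i<a'}(\omega^2+\mu_i).$$

Hence (A3) and (A4), at $l=j'-1$ and $l=j'$, give

$$\prod_{i\le a'}\frac{\mu_i}{1+\mu_i}\le C\omega^{s/2},\qquad\prod_{i\ge a'}\frac{\omega^2}{\omega^2+\mu_i}\le C\omega^{1+s/2}.\tag{A5}$$

In each product, the smallest factor has index $a'$. Therefore

$$c\,\omega^{2-(1+s/2)/j'}\le\mu_{a'}\le C\omega^{s/(2a')}.$$

For small $\omega$, comparison of the exponents gives $2a'(2j'-1)\ge s(s+1)$. This is equivalent to $(2j'-1-s)(2j'-2-s)\le0$, which forces $j'=j$. Both bounds on $\mu_a$ are then of order $\nu$. Returning to (A5) gives $c\nu\le\mu_i\le C\nu$ for every $i$.

**The constant.** Now $q_i$ is of order $\nu^{s-i}$. Since $\omega^2/\nu\to0$, (A2) gives $\Lambda_l=(1+o(1))q_l$.

Take $l=j$, with the special lower nodes. The upper nodes contribute $O(\nu^a)=o(q_j)$ to (A2). At the lower nodes, $w_i=(1+o(1))q_0\omega^{1-2j}\gamma_i$. So the mean of $|e_i|$ over these nodes, with weights proportional to $|\gamma_i|$, is at least $(1-o(1))X$.

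Next take $l=j-1$, with the special upper nodes. The lower nodes contribute $O(\nu^a\omega^2/\nu)=o(q_{j-1})$. At the upper nodes, $w_i=-(1+o(1))\gamma_i$. The corresponding mean is at least $(1-o(1))Y$.

The squared error in (11) is consequently at least

$$(1-\eta-o(1))\,\frac{aX^2+jY^2}{s+1}\ge(1-\eta-o(1))\,(X^aY^j)^{2/(s+1)}.$$

Apply (A1), and let $\eta\to0$. □

### A.3. The upper bound in Theorem 5.1

The construction follows [1] in using Chebyshev interpolation and the variable $T=(t-\omega)/(t+\omega)$. For $s=1$, the output $0$ suffices. Otherwise put $l=\lfloor s/2\rfloor$ and $\alpha=(1-\omega)/(1+\omega)$.

On $(0,\omega]\cup[1,\infty)$, one has $\alpha\le|T|\le1$ and $\sigma/(t+\omega)\le1$. Also $g=\sigma f(T)/(t+\omega)$, where

$$f(T)=\frac{1+\operatorname{sgn}T}{1+|T|}=\int_0^\infty K\,dy,\qquad K=\frac2\pi\,\frac{y^2+T}{(1+y^2)(y^2+T^2)}.$$

Here $|K|\le2/(\pi\alpha)$ and $\int|K|\,dy\le2$.

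Let $C_l$ be the Chebyshev polynomial of degree $l$ and norm one on $[\alpha^2,1]$. Then

$$\chi(T)=\int_0^\infty K\Big(1-\frac{C_l(T^2)}{C_l(-y^2)}\Big)dy$$

is a polynomial of degree at most $2l-1$. Hence $r=\sigma\chi(T)/(t+\omega)$ belongs to $\mathcal R_s$.

One has $|C_l(-y^2)|=\cosh(l\Phi(y))$, where

$$\Phi(0)=\log(1/\omega),\qquad\Phi'(y)=\frac{2y}{\sqrt{(1+y^2)(\alpha^2+y^2)}}.$$

Thus $\Phi(y)-\Phi(0)\ge\min(y,\alpha)^2/(2\alpha)$, and

$$|r-g|\le|f-\chi|\le2\omega^l\min\Big\{2,\ \sqrt{\tfrac{2}{\pi l\alpha}}+2e^{-l\alpha/2}\Big\}\le5\omega^l\min\{1,(l\alpha)^{-1/2}\}.$$

Finally, $l\alpha\ge s(1-\omega)/6$ and $\min\{1,x^{-1/2}\}\le\sqrt{7/(1+6x)}$. Since $5\sqrt7<14$, the bound follows from (7). □

### A.4. The lower bound in Theorem 5.1

Conformal maps were used for approximation of the sign function with prescribed poles in [6, 13]. Here the poles are free on the negative axis, and one weight must serve for all of them. Put

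$$F=(0,\omega^2]\cup[1,\infty),\qquad D(t)=(1-t)(t-\omega^2)/t.$$

The claim is that every real rational function $\varphi$ that is bounded at infinity and has at most $s$ poles, counted with multiplicity and all in $(-\infty,0)$, satisfies

$$\int_F|\varphi-1_{t\ge1}|\,|D|^{-3/4}\frac{dt}t\ \ge\ I_0:=\int_0^\pi\Big(\frac{2\sqrt\omega\cos(\theta/2)}{1+\omega+|1-\omega e^{\mathrm i\theta}|}\Big)^{s+1}\frac{d\theta}{|1-\omega e^{\mathrm i\theta}|^{3/2}}.\tag{A6}$$

**Coordinates.** Outside $F\cup\{0\}$, the function $D$ avoids $(-\infty,0]$, and principal powers are used. A positive multiple $z=x+\mathrm iy$ of the Schwarz–Christoffel integral $\int_\omega^tD^{-1/2}dt/t$ maps the upper half-plane onto a rectangle $|x|<\pi/2$, $0<y<h$.

The gap $(\omega^2,1)$ becomes the bottom side, and the negative axis becomes the top side. The lower and upper parts of $F$ become the left and right sides. By the symmetry $t\mapsto\omega^2/\bar t$, the semicircle $|t|=\omega$ becomes the segment $x=0$.

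Put $\zeta=\int_\omega^tD^{-3/4}dt/t$, which is continuous on the closed rectangle. Its imaginary part is zero on the bottom side and constant on the top side. The derivative $d\zeta/dz$ is a positive multiple of $D^{-1/4}$. Since $\operatorname{Im}D=-(1-\omega^2/|t|^2)\operatorname{Im}t$, the imaginary part of this derivative has the sign of $x$. Hence

$$\operatorname{Im}\zeta(x+\mathrm iy)\ge\operatorname{Im}\zeta(\mathrm iy).\tag{A7}$$

**Factors that cancel the poles.** For $|\xi|<\pi/2$, define

$$B_\xi(z)=\prod_{\ell\ge0}\frac{\cosh((2\ell+1)h)-\cos(z-\xi)}{\cosh((2\ell+1)h)+\cos(z+\xi)}.$$

Its modulus is given by

$$|B_\xi(z)|^2=\prod_{\ell\in\mathbb Z}\frac{\cosh(y-(2\ell+1)h)-\cos(x-\xi)}{\cosh(y-(2\ell+1)h)+\cos(x+\xi)}.\tag{A8}$$

Thus $-\log|B_\xi|$ is the $2h$-periodic sum of Green functions of the strip $|x|<\pi/2$. The function $B_\xi$ is positive on the bottom side. It has modulus one on the vertical sides and modulus below one between them. Its only zero in the closed rectangle is a simple one at $\xi+\mathrm ih$. Three further properties are needed.

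(a) $|B_\xi(x+\mathrm iy)|\ge|B_0(\mathrm iy)|$. This follows from (A8), factor by factor.

(b) $\partial_y\log|B_\xi|<0$ inside the rectangle. Indeed, (A8) is even about $y=0$ and $y=h$, so this harmonic function vanishes on all four sides except at $\xi+\mathrm ih$. Near that point it equals $(y-h)/|z-\xi-\mathrm ih|^2+O(1)$. It is therefore bounded above and not identically zero, and the maximum principle applies.

(c) On the top side, $\arg B_\xi\equiv\xi+\pi/2\pmod\pi$. By evenness about $y=h$, the argument is constant there modulo $\pi$. Its value at the right corner is $\int_0^h\partial_x\log|B_\xi(\pi/2+\mathrm iy)|\,dy$. This is half the flux of one Green function through the line $x=\pi/2$. That flux is $2\pi$ times the harmonic measure $(\xi+\pi/2)/\pi$.

Take $s$ factors $B_\xi$ whose zeros include the poles of $\varphi$, with multiplicity. By (c), at most one further factor is needed to make their product $B$ real on the top side. By (a),

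$$|B(x+\mathrm iy)|\ge|B_0(\mathrm iy)|^{s+1}.\tag{A9}$$

**Proof of (A6).** Both $B\,d\zeta$ and $\varphi B\,d\zeta$ are analytic in the rectangle, real on its horizontal sides, and integrable at its corners. For each of them, the imaginary part of the integral from the bottom side to the top side is independent of the path. Write $I$ for this quantity in the case of $B\,d\zeta$. Then

$$I=\operatorname{Im}\int_{\rm left}\varphi B\,d\zeta+\operatorname{Im}\int_{\rm right}(1-\varphi)B\,d\zeta,$$

so $I$ is at most the left-hand side of (A6).

Normalize $\arg B$ to vanish on the bottom side. By (b) and the Cauchy–Riemann equations, $\partial_x\arg B>0$. By Hopf's lemma, $\partial_y\arg B=\partial_x\log|B|$ is negative on the left side and positive on the right side. Hence $\arg B=0$ along a smooth curve $\Gamma(y)=x(y)+\mathrm iy$, $0<y<h$. On this curve $B$ is positive and decreasing, because

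$$\frac d{dy}\log B(\Gamma(y))=-\frac{|B'/B|^2}{\partial_x\arg B}<0.$$

The integral $I$ may be taken along $\Gamma$. Indeed, $d\zeta/dz=O(y^{-1/2})$, so vertical connecting segments of length $\epsilon$ at its ends contribute $O(\sqrt\epsilon)$.

By (A7), the function $\Delta(y)=\operatorname{Im}\zeta(\Gamma(y))-\operatorname{Im}\zeta(\mathrm iy)$ is nonnegative, and it tends to zero at both ends. Integration by parts gives $\int B(\Gamma)\,d\Delta\ge0$. Together with (A9), this yields

$$I\ge\int_0^h|B_0(\mathrm iy)|^{s+1}\,d\operatorname{Im}\zeta(\mathrm iy).$$

To evaluate the last integral, note that

$$|B_0|=\frac{|t+\omega|}{|t|^{1/2}\,|1+\omega+\sqrt D|}.$$

The logarithms of both sides vanish on $F$ and are harmonic off it, apart from the same singularity at $-\omega$, so they coincide. Substituting $t=\omega e^{\mathrm i\theta}$, for which $D=|1-\omega e^{\mathrm i\theta}|^2$, gives $I\ge I_0$. This proves (A6).

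**Numerical estimates.** Put $\delta=1-\omega$. On the semicircle, $D\le\delta^2+\theta^2$. For $0\le\theta\le\delta/\sqrt{1+s\delta}$, it follows that $D\le2\delta^2$ and

$$|B_0|\ge\sqrt\omega\Big(1-\frac{\theta^2}{2\delta}\Big)\ge\sqrt\omega\Big(1-\frac1{2(s+1)}\Big).$$

Hence

$$I_0\ge2^{-7/4}\,\omega^{(s+1)/2}\,\delta^{-1/2}(1+s\delta)^{-1/2}.$$

Let $P$ be the probability measure $N^{-1}t^{-1/2}|D|^{-3/4}dt$ on $F$. The substitution $t\mapsto\omega^2/t$ shows that the lower part of $F$ has no more mass than the upper part. With $u=t-1$,

$$N\le2\int_0^\infty(1+u^{1/4})\,u^{-3/4}(u+\delta)^{-3/4}du\le4\,\mathrm B(\tfrac14,\tfrac12)\,\delta^{-1/2}<21\,\delta^{-1/2},$$

where $\mathrm B$ is the beta function. For $r=\varphi/\sigma$, (A6) now gives

$$\|r-g\|_{L^2(P)}\ge\|r-g\|_{L^1(P)}\ge\frac{I_0}N\ge\frac{\omega^{(s+1)/2}}{75\sqrt{1+s\delta}}.\tag{A10}$$

**Passage to finite matrices.** Let finitely supported probability measures $P_\ell$ on $F$ converge weakly to $P$. Choose $r_\ell=\sigma p_\ell/q_\ell$ within $1/\ell$ of the infimum in (11) for $P_\ell$, scaled so that $q_\ell(1)=1$.

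The polynomials $q_\ell$ have nonnegative coefficients and are therefore bounded. The errors are bounded, and the Gram matrices of $1,\dots,t^{s-1}$ on $[1,2]$ converge to a positive definite matrix. So the $p_\ell$ are bounded too. A subsequence of $r_\ell$ converges locally uniformly on $F$ to some $r$, and Corollary 3.3 gives

$$\|r-g\|_{L^2(P)}\le\liminf\|r_\ell-g\|_{L^2(P_\ell)}\le E_s(\omega).$$

The function $\varphi=\sigma r$ is rational in $t$, with at most $s$ finite poles, all nonpositive. The density of $P$ is of order $t^{1/4}$ at zero and $t^{-5/4}$ at infinity. Since the error is finite, $\varphi$ has no pole at either point. Thus (A10) applies to $r$, which proves the lower bound in (14). □
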